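# Reachability Analysis at a Nearly Quadratic Rate for Polynomial Systems with $\mathcal L_2$ Disturbances and Smooth Initial Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study how closely a sum-of-squares (SOS) certificate of degree $d$ can enclose a finite-horizon forward reachable set. The system is polynomial, is affine in a disturbance $w$ of bounded energy, and has time-varying parameters in a box. The initial set is compact with a regular polynomial boundary, and trajectories stay in a known ball. We let the storage function depend on the disturbance energy already spent. A single certificate of degree $d$ then encloses the reachable set with Hausdorff error $O((\log d/d)^2)$, and a sequence of semidefinite programs finds one. The exponent is independent of the dimension, and neither controllability nor smoothness of the reachable set is assumed. One family of examples shows that no exponent above 2 holds for the whole class. Another example shows that the usual dissipation inequality $\dot V\le w^\top w$ admits no exponent above 1.

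## 1 Introduction

An outer bound on the forward reachable set (FRS) is useful for obstacle avoidance when its error is smaller than the available clearance. Yin, Packard, Arcak and Seiler [1] compute finite-horizon bounds as sublevel sets of polynomial storage functions that satisfy $\dot V\le w^\top w$. They impose this inequality on a whole region, as for barrier certificates [2], and not only on the boundary of a funnel [3]. This makes their search convex once the level sets are fixed. Their goal is the tightest bound, and the computational cost is governed by the polynomial degree $d$. We ask how tight a bound of degree $d$ can be.

A natural guess for the error is $1/d$. Reachable sets have corners, their value functions have kinks, and polynomials approximate a kink at that rate. We prove that the inequality $\dot V\le w^\top w$ cannot improve on this exponent in general.

One extra variable changes the answer. Let $V$ also depend on the spent energy $E(t)=\int_0^t|w|^2$. The certificate conditions remain convex, and the Hausdorff error becomes $O((\log d/d)^2)$. This holds for polynomial systems affine in $w$, with parameters in a box, a regular compact initial set, and trajectories in a known ball (Assumption 1).

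The proof does not approximate a value function. It uses a polynomial that is moderate outside the FRS and grows very quickly inside it. The polynomial is an integral, over paraboloids touching the value function from below, of a Chebyshev-type function of each paraboloid. Integration by parts over this family gives an explicit SOS identity for the dissipation inequality. The unbounded disturbance is handled by using the square roots of time and energy as coordinates.

Earlier results for dynamical systems are qualitative or give slower rates in other metrics. Converse theorems for barrier certificates appear in [4]. The outer approximations of [5] converge in volume, and [6] gives conditions for sublevel sets to converge in Hausdorff distance. For optimal control, [7] proves the $L^1$ rate $O(1/\log\log d)$ when the value function has a Lipschitz gradient. The work [8] improves this to $O(1/\log d)$, and to $O(d^{-1/c})$ for some $c>0$ under further assumptions. Quadratic rates are known in static polynomial optimization [9], [10]; see [11] for recent degree bounds. We know of no published Hausdorff rate for SOS bounds on reachable sets of uncertain nonlinear systems.

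Several ingredients are borrowed. Recording an integral constraint as a state is standard and is used for linear reachability in [12]. The interior ball property of reachable sets is studied in [13], and envelopes of paraboloids come from [14]. The growth of Chebyshev polynomials just outside their interval underlies the $(\log d/d)^2$ rates for static optimization in [15]. Lemma 1(b) is the kernel argument of [9], [10].

The contributions, under Assumption 1, are (i) the nearly quadratic Hausdorff rate and an algorithm that attains it, (ii) the optimality of the exponent 2 over this class, and (iii) a proof that storage functions of the form used in [1] cannot attain it. We do not treat the dynamic integral quadratic constraints (IQCs) or the energy release profile of [1].

Section 2 defines the certificates. Section 3 converts semiconvex functions into SOS certificates. Section 4 proves the rate and gives the algorithm. Section 5 contains the lower bounds, and Section 6 concludes.

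### 1.1 Notation

The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and $\mathsf T_j$ is the $j$th Chebyshev polynomial. The cone $\mathcal Q_d(h_1,\dots,h_j)$ consists of the polynomials $s_0+\sum s_ih_i$, where the $s_i$ are SOS and every term has degree at most $d$. Constants $C$ may change from line to line. We use the Markov, Bernstein and Jackson estimates of [16], together with three standard facts.

- **Markov–Lukács theorem.** A univariate polynomial that is nonnegative on $\mathbb R$ is SOS. If it is nonnegative on $[a,\infty)$, it has the form $s_0+(x-a)s_1$. If it is nonnegative on $[a,b]$, it has both the forms $s_0+(x-a)(b-x)s_1$ and $(x-a)s_1+(b-x)s_2$. The terms exceed its degree by at most two.
- **S-lemma** [17]. Let $q,q'$ have degree at most two, with $q>0$ somewhere. If $q'\ge0$ wherever $q\ge0$, then $q'-\lambda q$ is SOS for some $\lambda\ge0$.
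- The integral of an integrable function with values in a finite-dimensional convex cone lies in that cone.

## 2 Reachability Analysis with Energy-Dependent Storage Functions

Consider the system
$$\dot x=f(t,x,\delta)+g(t,x,\delta)\,w,\qquad t\in[0,T],\tag{1}$$
with $x\in\mathbb R^n$ and $w\in\mathbb R^{n_w}$, $n_w\ge1$. The parameter $\delta(\cdot)$ is measurable with values in $\mathcal D=[-1,1]^{n_\delta}$, and $\int_0^T|w|^2\le R^2$.

**Assumption 1.**
(i) $f$ and $g$ are polynomial, and $T,R>0$.
(ii) The initial set $\mathcal X_0=\{r_0\le0\}$ is nonempty and compact, $r_0$ is a polynomial, and $\nabla r_0\ne0$ wherever $r_0=0$.
(iii) Every solution from $\mathcal X_0$ with such inputs exists on $[0,T]$ and stays in $\mathcal X_l=\{p\ge0\}$, where $p(x)=\rho^2-|x|^2$.

**Definition 1.** $FRS(t,E)$ is the set of states $x(t)$ reached from $\mathcal X_0$ with $\int_0^t|w|^2\le E$. We write $FRS=FRS(T,R^2)$.

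**Definition 2.** A *certificate of degree $d$* is a polynomial $V(t,E,x)$ of degree at most $d$ such that
$$-\big(V_t+V_E|w|^2+V_x(f+gw)\big)\in\mathcal Q_d\big(p,\ t(T-t),\ E(R^2-E),\ 1-\delta_1^2,\dots,1-\delta_{n_\delta}^2\big),\tag{2a}$$
$$-V(0,0,x)\in\mathcal Q_d(p,-r_0).\tag{2b}$$
Its sublevel sets and its error are
$$\Omega^V_{t,E}=\{x\in\mathcal X_l:V(t,E,x)\le0\},\qquad \operatorname{err}(V)=\sup_{x\in\Omega^V_{T,R^2}}\operatorname{dist}(x,FRS).$$

A *quadratic obstacle* is a set $\{q\ge0\}$, where $q$ has degree at most two and is positive somewhere. The certificate *excludes* it if
$$V(T,R^2,x)-1\in\mathcal Q_d(p,q).\tag{2c}$$
Conditions (2a)–(2c) form a semidefinite program (SDP).

**Proposition 1.** Under Assumption 1, every certificate satisfies $FRS(t,E)\subseteq\Omega^V_{t,E}$ for $0\le t\le T$ and $0\le E\le R^2$. Hence $\operatorname{err}(V)$ is the Hausdorff distance between $\Omega^V_{T,R^2}$ and the FRS, and an excluded obstacle does not meet the FRS.

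*Proof.* Divide (2a) by $|w|^2$ and let $|w|\to\infty$. This gives $V_E\le0$ on $[0,T]\times[0,R^2]\times\mathcal X_l$. Along a trajectory, $V(t,\int_0^t|w|^2,x(t))$ is nonincreasing by (2a) and starts nonpositive by (2b). Raising its second argument to $E$ keeps it nonpositive. ∎

The dissipation inequality of [1] corresponds to the special form $V=V_0(t,x)-E$. It then reads $\dot V_0\le w^\top w$, and the outer bound is $\{V_0(T,\cdot)\le R^2\}$.

## 3 SOS Certificates from Semiconvex Functions

Let $Z=\prod_{i=1}^\nu[a_i,b_i]$ have coordinates $\xi$, and put $h_i=(\xi_i-a_i)(b_i-\xi_i)$. Let $\mathcal P_k$ be the cone of sums of terms $\pi(\xi)^2\prod_{i\in I}h_i$ of degree at most $k$. Given further variables $u$, define $\mathcal P^u_k$ in the same way with $\pi^2$ replaced by $(u^\top\pi(\xi))^2$, counting degrees in $\xi$. Then $\mathcal P_j\mathcal P_k\subseteq\mathcal P_{j+k}$ and $\mathcal P_j\mathcal P^u_k\subseteq\mathcal P^u_{j+k}$.

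**Lemma 1.** Let $S(\xi)$ be a symmetric matrix polynomial with $\|S\|\le1$ on $Z$.

(a) If $\deg S\le k$, then $(2k+2)^\nu|u|^2-u^\top Su\in\mathcal P^u_{2k}$, and no products of distinct $h_i$ are needed.

(b) If $S$ is positive semidefinite on $Z$, then $u^\top Su+Ck^{-2}|u|^2\in\mathcal P^u_{Ck}$ for all $k\ge1$. Here $C$ depends only on $\nu$ and $\deg S$.

*Proof.* Rescale so that $Z=[-1,1]^\nu$.

(a) Expand $S=\sum S_\alpha\mathsf T_\alpha$ in products of Chebyshev polynomials. There are at most $(k+1)^\nu$ terms, and $\|S_\alpha\|\le2^\nu$. The identity $1-\mathsf T_j^2=(1-s^2)(\mathsf T_j'/j)^2$ and telescoping give $1-\mathsf T_\alpha^2\in\mathcal Q_{2k}(h_1,\dots,h_\nu)$. The same cone therefore contains $2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+1-\mathsf T_\alpha^2$. Now sum the identities
$$2^\nu I-\mathsf T_\alpha S_\alpha=\tfrac12(1+\mathsf T_\alpha)(2^\nu I-S_\alpha)+\tfrac12(1-\mathsf T_\alpha)(2^\nu I+S_\alpha).$$

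(b) The Jackson kernel $1+2\sum_j\lambda_j\cos j\theta$ is nonnegative, has degree at most $2k$, and satisfies $|1-\lambda_j|\le Cj^2/k^2$. Hence $J(s,s')=1+2\sum\lambda_j\mathsf T_j(s)\mathsf T_j(s')$ is nonnegative on $[-1,1]^2$. By the Markov–Lukács theorem, $\prod_iJ(\xi_i,\xi_i')\in\mathcal P_{Ck}$ for each fixed $\xi'\in Z$.

Integration against this kernel and the product Chebyshev probability measure defines an operator $\mathcal J$. It fixes constants and multiplies $\mathsf T_\alpha$ by $\prod\lambda_{\alpha_i}$, where $\lambda_0=1$. For large $k$ we have $\mathcal J^{-1}S=S+O(k^{-2})$ on $Z$, so $\mathcal J^{-1}S+Ck^{-2}I$ is positive semidefinite there. Applying $\mathcal J$ proves the claim. Bounded $k$ is covered by (a). ∎

The next lemma removes products of constraints, provided each constraint has a little slack. Write $k_\epsilon=\epsilon^{-1/2}\log(1/\epsilon)$.

**Lemma 2.** Fix $j$ and $L>0$, and let the cones $\mathcal Q_d$ have any fixed generators. If $\phi_i$ and $L-\phi_i$ belong to $\mathcal Q_2$ for $i=1,\dots,j$, then $\prod_i(\phi_i+\epsilon)\in\mathcal Q_{O(k_\epsilon)}$ for small $\epsilon$. The constants depend only on $j$ and $L$.

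*Proof.* The function $\sqrt{s+\epsilon/2}$ is analytic and bounded inside the ellipse with foci $0,L$ through $-\epsilon/4$. By Bernstein's theorem, a polynomial $\pi$ of degree $O(k_\epsilon)$ approximates it within $\epsilon^{3j}$ on $[0,L]$. Thus
$$D=\prod_i(s_i+\epsilon)-\prod_i\big(\pi(s_i)^2+\epsilon/2\big)$$
is $O(\epsilon^{3j})$ on $[0,L]^j$. For small $\epsilon$, Lemma 1(a) places $D+(\epsilon/2)^j$ in the cone $\mathcal Q_{O(k_\epsilon)}$ generated by the $s_i(L-s_i)$. The second product minus $(\epsilon/2)^j$ is SOS. Substitute $s_i=\phi_i$ and use $L\phi(L-\phi)=\phi^2(L-\phi)+(L-\phi)^2\phi$. ∎

We now come to the main construction. Let $y=(\tau,\eta,x)\in\mathbb R^m$ with $m=n+2$, and let $Y=[-\ell,\ell]^m$ with $\ell^2=2+\max(\rho^2,T,R^2)$. From here on, $\mathcal P$ refers to the box $Y$ and $\mathcal P^u$ to $Y\times\mathcal D$. Since $\ell^2-x_i^2-p$ is SOS,
$$\text{fixing }\tau,\eta\in[-\ell,\ell]\text{ in an element of }\mathcal P_j\text{ gives an element of }\mathcal Q_j(p).\tag{3}$$

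**Proposition 2.** Let $F(y,u,\delta)$ be a polynomial vector field whose components are quadratic forms in $u$, and let $P(y)$ be a polynomial. Suppose their degrees and coefficients are bounded by $L\ge1$. Let $W:3Y\to[-L,L]$ satisfy:

- $W$ is $L$-Lipschitz, even in $\tau$ and in $\eta$, and $W\ge P$;
- $W+\frac L2|y|^2$ is convex;
- $W$ is nondecreasing along the integral curves in $3Y$ of $F(\cdot,u,\delta)$, for every constant $u$ and $\delta\in\mathcal D$.

Then there is an integer $K\ge1$ with the following property. For every $N$ and all small $\epsilon$, there is a polynomial $U(y)$ of degree $O(k_\epsilon)$, even in $\tau$ and in $\eta$, such that:

(i) $\nabla U\cdot F+K|u|^2U\in\mathcal P^u_{O(k_\epsilon)}$.

(ii) $U-a-bP\in\mathcal P_{O(k_\epsilon)}$ for some constants $a\ge\epsilon^{-N}$ and $b\ge0$.

(iii) $U(y)\le\epsilon^{-K}$ whenever $y\in Y$ and $W(y)\le-\epsilon$.

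(iv) Fix $\tau,\eta\in[-\ell,\ell]$ and a quadratic obstacle $\{q\ge0\}$. If $W(\tau,\eta,x)\le-\epsilon$ for all $x\in[-3\ell,3\ell]^n$ in the obstacle, then $\epsilon^{-K}-U(\tau,\eta,\cdot)\in\mathcal Q_{O(k_\epsilon)}(p,q)$.

The integer $K$ depends only on $L$, $\ell$ and the dimensions. The other constants, including the threshold for $\epsilon$, may also depend on $N$.

*Proof.* **Step 1: the paraboloids.** Fix $\kappa\ge4L$ such that $|\nabla P|,\|\nabla^2P\|\le\kappa/2$ on $3Y$. For $c\in2Y$ define
$$\omega(c)=\min_{z\in3Y}\Big(W(z)+\frac\kappa2|z-c|^2\Big),\qquad B(y,c)=\omega(c)-\frac\kappa2|y-c|^2 .$$
The minimized function is $(\kappa-L)$-strongly convex. Its minimizer $z=z(c)$ is therefore unique and 2-Lipschitz in $c$, and $\nabla\omega=\kappa(c-z)$. Comparison with the point $c$ gives $|z-c|\le2L/\kappa\le1/2$, so $z$ is interior to $3Y$. We have
$$B(\cdot,c)\le W\ \text{on }3Y,\qquad B(z,c)=W(z),\qquad \nabla_cB=\kappa(y-z).\tag{4}$$
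Since $\omega\le L$, we also have
$$B(y,c)\le-1\quad\text{whenever }|y-c|\ge1.\tag{5}$$

For $\zeta\in\frac32Y$, put $c(\zeta)=\zeta+\nabla P(\zeta)/\kappa\in2Y$. This map is injective, with Jacobian determinant at least $2^{-m}$. The point $\zeta$ minimizes the convex function $P+\frac\kappa2|\cdot-c(\zeta)|^2$ on $3Y$. Because $W\ge P$, the polynomial $B(y,c(\zeta))$ is a nonnegative constant plus
$$P(\zeta)+\nabla P(\zeta)^\top(y-\zeta)-\frac\kappa2|y-\zeta|^2 .$$
The Taylor remainder of $P$ at $\zeta$ is $(y-\zeta)^\top S_\zeta(y)(y-\zeta)$, with $S_\zeta$ of bounded degree and size. Lemma 1(a) with $u=y-\zeta$ gives a constant $C_1\ge1$ such that
$$B(y,c(\zeta))-s_\zeta(y)-P(y)\in\mathcal P_{O(1)},\qquad s_\zeta(y):=-C_1|y-\zeta|^2 .\tag{6}$$
By the same lemma, fix $M\ge2$ such that $M+B(\cdot,c)$ and $M+s_\zeta$ lie in $\mathcal P_4$ for all $c\in2Y$ and $\zeta\in\frac32Y$.

**Step 2: the profile.** Let $\mathsf T$ be the Chebyshev polynomial of degree $k$ rescaled to $[-M,-\epsilon]$, and set
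$$\Phi(s)=1+\int_{-M}^s(s-r)\,\mathsf T(r)^2\,dr .$$
Then $\Phi\ge1$ on $\mathbb R$, $\Phi''=\mathsf T^2$, and $\Phi'\ge0$ on $[-M,\infty)$. On $[-M,-\epsilon]$ we have $\Phi\le1+M^2$ and $\Phi'\le M$. For $s\ge-\epsilon$, Markov's inequality on $[-M,s]$ gives $\Phi'(s)\le2(2k+2)^2\Phi(s)$. Hence
$$\Phi-\mu\Phi'\ge0\ \text{ on }[-M,\infty),\qquad \mu:=\big(2(2k+2)^2+M\big)^{-1}.$$
By the Markov–Lukács theorem, $\Phi(B)$ is SOS. By the same theorem and the choice of $M$, the polynomials $\Phi'(B)$, $(\Phi-\mu\Phi')(B)$ and $\Phi'(s_\zeta)$ lie in $\mathcal P_{O(k)}$.

For $r\ge-\epsilon/2$ we have $\mathsf T(r)\ge\frac12(1+\sqrt{\epsilon/M})^k$. We can thus choose $k=O(k_\epsilon)$ so that $\Phi(-\epsilon/4)\ge\epsilon^{-N-m}$. Put $\nu=m+n_\delta$ and define
$$U(y)=U_0+\int_{2Y}\Phi(B(y,c))\,dc,\qquad U_0=\epsilon^{-\nu-1}.$$
This polynomial is even in $\tau$ and $\eta$, because $W$ is even and the cubes are symmetric.

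The constant $U_0$ absorbs bounded errors. Indeed, if $S$ has degree $O(k)$ and norm $O(1)$ on $Y\times\mathcal D$, then Lemma 1(a) gives
$$U_0|u|^2+u^\top Su\in\mathcal P^u_{O(k)}\tag{7}$$
for small $\epsilon$. The same holds for scalar polynomials on $Y$.

**Step 3: proof of (i).** Let $G(y,c)=\nabla_yB\cdot F=\kappa(c-y)^\top F(y,u,\delta)$. Let $y(s)$ be the integral curve with $y(0)=z$. For small $s<0$, (4) gives
$$B(y(s),c)\le W(y(s))\le W(z)=B(z,c).$$
Therefore $G(z,c)\ge0$ for all $u$ and all $\delta\in\mathcal D$. Now define
$$X(y,c)=\frac1\kappa\int_0^1\nabla_yG\big(z+s(y-z),c\big)\,ds .$$
By (4),
$$G(y,c)=G(z,c)+X\cdot\nabla_cB .$$
The field $X$ is polynomial in $(y,\delta,c,z)$ and is a quadratic form in $u$. Since $z(c)$ is Lipschitz, $\operatorname{div}_cX$ exists for almost every $c$. It is a quadratic form in $u$ whose matrix is a polynomial in $(y,\delta)$ of bounded degree and size. The divergence theorem gives
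$$\begin{aligned}\nabla U\cdot F+K|u|^2U={}&\int_{2Y}\Phi'(B)\big(G(z,c)+\mu|u|^2\big)\,dc+|u|^2\int_{2Y}(\Phi-\mu\Phi')(B)\,dc\\&+\int_{2Y}\Phi(B)\big((K-1)|u|^2-\operatorname{div}_cX\big)\,dc\\&+\Big(KU_0|u|^2+\int_{\partial(2Y)}\Phi(B)\,X\cdot\mathbf n\Big),\end{aligned}$$
where $\mathbf n$ is the outer normal. Each of the four terms lies in $\mathcal P^u_{O(k)}$.

- For the first, apply Lemma 1(b) on $\mathcal D$ with order $O(k)$. This suffices because $\mu^{-1}=O(k^2)$.
- The second was treated in Step 2.
- For the third, apply Lemma 1(a). This fixes $K$ independently of $k$ and $N$. We also require $K\ge\nu+2$.
- For the fourth, (5) gives $\Phi(B)\le1+M^2$ when $y\in Y$ and $c\in\partial(2Y)$. Hence (7) applies.

**Step 4: proof of (ii).** Write $A\succeq A'$ when $A-A'\in\mathcal P_{O(k)}$. Taylor's formula and $\Phi''=\mathsf T^2$ show that $\Phi(B)-\Phi(s_\zeta)-\Phi'(s_\zeta)(B-s_\zeta)$ is SOS. With (6), this gives
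$$\Phi(B(y,c(\zeta)))\succeq\Phi(s_\zeta)+\Phi'(s_\zeta)P .$$
Since $\Phi(B)$ is SOS, the change of variables $c=c(\zeta)$ yields
$$U\succeq U_0+2^{-m}\int_{\frac32Y}\big(\Phi(s_\zeta)+\Phi'(s_\zeta)P\big)\,d\zeta .$$
For $y\in Y$, the ball $|\zeta-y|\le1/2$ lies in $\frac32Y$. Outside this ball $s_\zeta(y)\in[-M,-\epsilon]$, where $\Phi$ and $\Phi'$ are bounded. On $Y$, the last term therefore equals $a+bP+O(1)$, with
$$a=2^{-m}\!\int_{|\xi|\le1/2}\!\Phi(-C_1|\xi|^2)\,d\xi,\qquad b=2^{-m}\!\int_{|\xi|\le1/2}\!\Phi'(-C_1|\xi|^2)\,d\xi\ge0 .$$
The $O(1)$ remainder is a polynomial of degree $O(k)$, so $U_0$ absorbs it. Restricting the integral to $C_1|\xi|^2\le\epsilon/4$ gives $a\ge C^{-1}\epsilon^{m/2}\Phi(-\epsilon/4)\ge\epsilon^{-N}$.

**Step 5: proof of (iii) and (iv).** If $y\in Y$ and $W(y)\le-\epsilon$, then $B(y,c)\in[-M,-\epsilon]$ for every $c$. Hence $U(y)\le U_0+C\le\epsilon^{-K}$.

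In (iv), (4) and (5) give $B(\tau,\eta,x,c)\le-\epsilon$ on the entire obstacle. By the S-lemma, $-\epsilon-B\in\mathcal Q_2(q)$. The Markov–Lukács theorem gives
$$1+M^2-\Phi(s)=(s+M)s_1(s)+(-\epsilon-s)s_2(s)$$
with $s_1,s_2$ SOS. Substitute $s=B$, use (3), and integrate over $c$. ∎

## 4 Convergence Rate and Computation of the Outer Bound

Write $\sigma_d=(\log d/d)^2$.

**Theorem 1.** Let Assumption 1 hold. There are constants $C$ and $d_0$, depending on the problem data, such that for every $d\ge d_0$ some certificate $V$ of degree $d$ has both of the following properties.

(a) For all $0<t\le T$ and $0<E\le R^2$,
$$FRS(t,E)\subseteq\Omega^V_{t,E}\subseteq FRS(t,E)+\frac{C\sigma_d}{\sqrt{tE}}\,\mathbb B .$$
In particular, $\operatorname{err}(V)=O(\sigma_d)$.

(b) $V$ excludes every quadratic obstacle whose distance from the FRS is at least $C\sigma_d$.

*Proof.* **Step 1: a semiconvex value function.** For small $\epsilon>0$, put
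$$f_\epsilon(t,x,\bar\delta)=f\big(t-\epsilon,\,x,\,\sqrt{1+\epsilon}\,\bar\delta\big),$$
and define $g_\epsilon$ likewise. Let $\chi(x)$ be smooth, compactly supported, and equal to one on $[-3\ell,3\ell]^n$.

For $y=(\tau,\eta,x)\in3Y$, a measurable $\bar\delta:[0,1]\to\mathcal D$, and $\bar w$ with $\int_0^1|\bar w|^2\le1$, solve
$$\xi'(s)=\chi(\xi)\big[\tau^2f_\epsilon(\tau^2s,\xi,\bar\delta(s))+\tau\eta\,g_\epsilon(\tau^2s,\xi,\bar\delta(s))\,\bar w(s)\big],\qquad \xi(1)=x.\tag{8}$$
Let $W_0(y)$ be the supremum of $-r_0(\xi(0))$ over these inputs.

The right side of (8) and its first two derivatives in $(\xi,\tau,\eta)$ are bounded by $C(1+|\bar w(s)|)$. This bound has integral at most $2C$. By Grönwall's inequality, the functions $y\mapsto-r_0(\xi(0))$ are bounded in $C^2$, uniformly in the inputs and in $\epsilon$. So $W_0$ is bounded, Lipschitz and semiconvex, with uniform constants.

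Replacing $\bar w$ by $-\bar w$ shows that $W_0$ is even in $\tau$ and in $\eta$. Taking $\bar w=0$ gives $W_0\ge-r_0(x)-C_2\tau^2$ for a constant $C_2$. Set
$$W=W_0+C_2\epsilon,\qquad P=-r_0(x)+C_2(\epsilon-\tau^2),$$
so that $W\ge P$.

**Step 2: monotonicity.** For $\tau\ne0$, substitute $t=\tau^2s$ and $w=(\eta/\tau)\bar w$ in (8). Then $W_0(y)$ is the supremum of $-r_0(x(0))$ over the solutions of $\dot x=\chi\,(f_\epsilon+g_\epsilon w)$ that reach the given point at time $\tau^2$ with energy at most $\eta^2$. For $\tau=0$ we have $W_0=-r_0$.

With $u=(u_0,u_1)\in\mathbb R\times\mathbb R^{n_w}$, define
$$F(y,u,\bar\delta)=\Big(\tfrac12u_0^2\tau,\ \ \tfrac12|u_1|^2\eta,\ \ u_0^2\tau^2f_\epsilon(\tau^2,x,\bar\delta)+u_0\tau\eta\,g_\epsilon(\tau^2,x,\bar\delta)u_1\Big).$$
Consider an integral curve in $3Y$. If $u_0\tau\ne0$, use $\tau^2$ as time. The curve then solves $\dot x=f_\epsilon+g_\epsilon w$ with $w=\eta u_1/(\tau u_0)$, and $\eta^2$ grows at rate $|w|^2$. Concatenating inputs shows that $W$ is nondecreasing along it. If $u_0\tau=0$, then $\tau$ and $x$ are constant and $\eta^2$ is nondecreasing, so the same conclusion holds.

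Proposition 2 therefore applies, with $L$ independent of $\epsilon$. Take $N=3K+1$. Since $U$ is even in $\tau$ and $\eta$, the formula
$$V(t,E,x)=\epsilon^{2K}a-(\tau\eta)^{2K}U(\tau,\eta,x),\qquad \tau^2=t+\epsilon,\quad\eta^2=E+\epsilon,$$
defines a polynomial of degree $O(k_\epsilon)$.

**Step 3: $V$ is a certificate.** Substitute $u=(1/\tau,\,w/\eta)$ and $\bar\delta=\delta/\sqrt{1+\epsilon}$. Then $F=\big(\frac1{2\tau},\frac{|w|^2}{2\eta},f+gw\big)$, and
$$-\big(V_t+V_E|w|^2+V_x(f+gw)\big)=(\tau\eta)^{2K}\big(\nabla U\cdot F+K|u|^2U\big).$$
Insert the representation from Proposition 2(i). Each of its squares is the square of a linear form in $u$, so the factor $(\tau\eta)^{2K}$ clears the denominators.

The left side and the box constraints are even in $\tau$ and $\eta$, so we may average over the signs of these variables. Every polynomial can be written as $A_0+\tau A_1+\eta A_2+\tau\eta A_3$, with $A_i$ polynomial in $(t,E,x,w,\delta)$. The average of its square is
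$$A_0^2+\tau^2A_1^2+\eta^2A_2^2+\tau^2\eta^2A_3^2 .$$
The left side is thus a sum of squares multiplied by products of distinct factors from the list
$$t+\epsilon,\quad E+\epsilon,\quad \ell^2-t-\epsilon,\quad \ell^2-E-\epsilon,\quad \ell^2-x_i^2,\quad 1-\delta_i^2+\epsilon .$$
Each factor has the form $\phi+\epsilon$, with $\phi,\ \ell^2-\phi\in\mathcal Q_2$ for the generators in (2a). Here we use $Tt=t^2+t(T-t)$ and its analogues for $T-t$, $E$ and $R^2-E$. Lemma 2 now gives (2a) in degree $O(k_\epsilon)$.

At $\tau=\eta=\sqrt\epsilon$ we have $P=-r_0$ and $-V(0,0,x)=\epsilon^{2K}(U-a)$. Hence Proposition 2(ii) and (3) give (2b).

**Step 4: accuracy.** Fix $0<t\le T$ and $0<E\le R^2$. Let $y=(\sqrt{t+\epsilon},\sqrt{E+\epsilon},x)\in3Y$, and suppose $W(y)>-\epsilon$. Then some inputs in (8) give $r_0(\xi(0))\le(C_2+1)\epsilon$. The point $\xi(0)$ lies in a fixed compact set, so by Assumption 1(ii) it is within $C\epsilon$ of some $x_0\in\mathcal X_0$.

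Solve (8) forward from $x_0$ with the same inputs, but with $\epsilon=0$ and with $(\tau^2,\tau\eta)$ replaced by $(t,\sqrt{tE})$. By Assumption 1(iii) the cutoff is inactive, so the endpoint lies in $FRS(t,E)$. The coefficients have changed by at most $C\epsilon/\sqrt{tE}$. Grönwall's inequality gives
$$W(y)>-\epsilon\quad\Longrightarrow\quad\operatorname{dist}\big(x,FRS(t,E)\big)\le C\epsilon/\sqrt{tE}.\tag{9}$$

If instead $x\in\mathcal X_l$ and $W(y)\le-\epsilon$, Proposition 2(iii) gives
$$V(t,E,x)\ge\epsilon^{-K-1}-\ell^{4K}\epsilon^{-K}\ge1$$
for small $\epsilon$. Together with Proposition 1 and (9), this proves (a) with $\epsilon$ in place of $\sigma_d$.

If an obstacle is at distance at least $C\epsilon$ from the FRS, with $C$ large, then (9) verifies the hypothesis of Proposition 2(iv) at $(t,E)=(T,R^2)$. The polynomial $V(T,R^2,\cdot)-1$ is a nonnegative constant plus $(\tau\eta)^{2K}(\epsilon^{-K}-U)$. This proves (2c).

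Finally, take $\epsilon=C'\sigma_d$ with $C'$ large enough that all the degrees $O(k_\epsilon)$ are at most $d$. ∎

Part (b) applies to the ellipsoidal shape functions $q$ of [1], through the obstacles $\{q\ge\alpha\}$. Bisection on $\alpha$ in (2a)–(2c) therefore finds the smallest enclosing level with error $O(\sigma_d)$.

Since one certificate excludes all obstacles at once, we can also dispense with the shape function. Let $\mathcal G\subset\mathcal X_l$ consist of $O(\sigma_d^{-n})$ points such that the balls of radius $\sigma_d$ around them cover $\mathcal X_l$.

**Algorithm 1: Computing the outer bound.** For $j=1,2,\dots$, perform the following steps in degree $d$.

1. *Screening step.* Let $\mathcal G_j$ be the set of $c\in\mathcal G$ for which some certificate excludes $c+j\sigma_d\mathbb B$.
2. *Joint step.* Search for one certificate that excludes all the balls $c+\sigma_d\mathbb B$ with $c\in\mathcal G_j$. If one exists, return it and stop.

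**Corollary 1.** Let Assumption 1 hold, let $d\ge d_0$, and suppose the SDP feasibility problems are solved exactly. Algorithm 1 stops after $O(d^{2n})$ SDPs. Its output satisfies $\operatorname{err}(V)=O(\sigma_d)$ and $\operatorname{vol}(\Omega^V_{T,R^2}\setminus FRS)=O(\sigma_d)$.

*Proof.* Let $C$ be the constant of Theorem 1. By Proposition 1, points of $\mathcal G_j$ are at distance at least $j\sigma_d$ from the FRS. By Theorem 1(b), the joint step succeeds once $j\ge C+1$. The algorithm thus stops with $j\le C+2$.

Again by Theorem 1(b), $\mathcal G_j$ contains every point of $\mathcal G$ at distance at least $(j+C)\sigma_d$ from the FRS. Hence $\operatorname{err}(V)\le(2C+3)\sigma_d$.

The set $\mathcal X_0$ is a union of balls of a fixed radius. The flow maps of the cutoff system and their inverses are uniformly $C^2$. The FRS is therefore also a union of balls of some fixed radius $r$. Kneser's inequality [18] states that $\operatorname{vol}(A+\lambda r\mathbb B)\le\lambda^n\operatorname{vol}(A+r\mathbb B)$ for bounded $A$ and $\lambda\ge1$. Apply it to the set of centers, with $\lambda=1+O(\sigma_d)$. ∎

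## 5 Examples

The examples below satisfy Assumption 1. The lower bounds use only the pointwise inequalities implied by (2a) and (2b), so a stronger method of certifying nonnegativity cannot avoid them.

### 5.1 A scalar system with an uncertain rate

Take $\dot x=\delta x$ with $|\delta|\le1$, $g=0$, $r_0=x(x+1)$ and $\rho=e^T$. Then $FRS=[-e^T,0]$.

**Theorem 2.** For this system and each $T\ge6$, there is $c_T>0$ such that every certificate of degree $d\ge1$ satisfies
$$\operatorname{err}(V)\ge c_T\,d^{-2T/(T-3)}.$$
Consequently, no rate $O(d^{-\alpha})$ with $\alpha>2$ holds for all systems satisfying Assumption 1.

*Proof.* We use a minimum-modulus argument of classical type. Put $\lambda=e^{T/2}\ge16$, $P_0=V(0,R^2,\cdot)$ and $P_1=V(T,R^2,\cdot)$. We may assume $\operatorname{err}(V)<\lambda^{-2}$. Take any $\epsilon$ with $\operatorname{err}(V)<\epsilon\le\lambda^{-2}$.

Since $V_E\le0$, we have $P_0\le0$ on $[-1,0]$. The trajectories with $w=0$ and $\delta=\mp1$ give
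$$P_1(x/\lambda^2)\le P_0(x)\le0\ \ \text{on }[-1,0],\qquad 0<P_1(x)\le P_0(x/\lambda^2)\ \ \text{on }[\epsilon,1].\tag{10}$$
In particular, both polynomials are nonzero, and each has a zero in $[0,\epsilon]$.

Let $\mathsf m(r)$ be the maximum of $|P_0|$ and $|P_1|$ on the complex disc $|z|\le r$. For $\lambda^2\epsilon\le r\le1$, (10) gives $|P_0|\le\mathsf m(r/\lambda^2)$ on $[-r,0]$ and $|P_1|\le\mathsf m(r/\lambda^2)$ on $[0,r]$.

In a disc of radius $r$ slit along a radius, the harmonic measure of the circle at $z$ is at most $\frac4\pi\arctan\sqrt{|z|/r}$. This follows by mapping to a half-disc with a square root. The two-constants theorem [19] therefore gives
$$\log\mathsf m(r/\lambda)\le(1-\theta)\log\mathsf m(r/\lambda^2)+\theta\log\mathsf m(r),\qquad\theta=\frac4{\pi\sqrt\lambda}.$$
Put $D_j=\log\mathsf m(\epsilon\lambda^{j+1})-\log\mathsf m(\epsilon\lambda^j)$. Whenever $\epsilon\lambda^{j+2}\le1$, we obtain
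$$D_{j+1}\ge(\theta^{-1}-1)D_j\ge\tfrac12\sqrt\lambda\,D_j .$$
Factoring out the zeros in $[0,\epsilon]$ and using the maximum principle gives $D_0\ge\log\frac{\lambda-1}2\ge1$. The degree bound gives $D_j\le d\log\lambda$.

Let $J$ be the largest integer with $\epsilon\lambda^J\le1$, and let $\beta=\frac12-\frac{\log2}{\log\lambda}$. Then
$$d\log\lambda\ge D_{J-1}\ge\lambda^{\beta(J-1)}\ge(\lambda^2\epsilon)^{-\beta}.$$
Since $1/\beta\le2T/(T-3)$, the bound follows on letting $\epsilon\downarrow\operatorname{err}(V)$. The exponent tends to 2 as $T\to\infty$. ∎

Here the function $x(x+e^t)$ describes the reachable set exactly, and its derivative along trajectories is nonpositive on its zero set. The lower bound is thus a cost of imposing the inequality on a whole region.

### 5.2 Comparison with the standard dissipation inequality

Take $\dot x=w$ in $\mathbb R^2$, with $T=R=1$ and $\rho=4$. Let $c_\pm=(\pm\sqrt2,0)$ and $r_0=(|x-c_+|^2-1)(|x-c_-|^2-1)$. The initial set consists of two disjoint unit discs. The FRS is the union of the discs of radius 2 about $c_\pm$, and it has a corner at $x^*=(0,\sqrt2)$.

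**Theorem 3.** For this system and every $\gamma>0$, there is $c_\gamma>0$ such that, for all large $d$, every certificate of degree $d$ of the form $V=V_0(t,x)-E$ satisfies
$$\operatorname{err}(V)\ge c_\gamma\,d^{-1-\gamma}.$$

*Proof.* Constants may depend on $\gamma$. Put $r=d^{-1-\gamma}$. We may assume $\operatorname{err}(V)<r/5$. Take any $\epsilon$ with $\operatorname{err}(V)<\epsilon\le r/5$.

Integrating $\dot V_0\le|w|^2$ along segments in $\mathcal X_l$ gives
$$V_0(t',x')-V_0(t,x)\le\frac{|x'-x|^2}{t'-t}\qquad(t<t').\tag{11}$$
Thus $P=V_0(1,\cdot)-1$ satisfies
$$P(x)\le\operatorname{dist}(x,\mathcal X_0)^2-1.\tag{12}$$
Also $P>0$ at every point of $\mathcal X_l$ whose distance from the FRS is at least $\epsilon$, and in particular at $(0,3)$.

Apply (11) from $\mathcal X_0$ at time 0, and to the point $(0,3)$ at time 1. This gives $|V_0|\le64d^2$ on $[d^{-2},1-d^{-2}]\times\mathcal X_l$. Extrapolating to $t=1$ costs a factor of at most $\mathsf T_d(1+O(d^{-2}))=O(1)$. Hence $|P|\le Cd^2$ on $\mathcal X_l$.

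By Bernstein's inequality, the derivatives of $P$ of order $j$ are at most $C_jd^{2+j}$ on $x^*+\mathbb B$. Fix $j$, depending only on $\gamma$, such that $d^{2+j}r^j\le r^2$. The Taylor polynomial $\tilde P$ of $P$ at $x^*$, of degree less than $j$, then satisfies
$$|P-\tilde P|\le Cr^2\quad\text{on }x^*+2r\mathbb B .$$

The disc with center $x^*+(0,r)$ and radius $r/2$ is at distance more than $r/5$ from the FRS. On this disc $0<P\le Cr$, by (12). After scaling by $r$, equivalence of norms on polynomials of degree less than $j$ gives $\|\nabla^2\tilde P\|\le C/r$ on $x^*+2r\mathbb B$.

Let $\bar x=x^*+(0,2\epsilon)$. Its distance from the FRS exceeds $\epsilon$, so $P(\bar x)>0$. For $0<s\le r$, the points $x^\pm=\bar x\pm(s,0)$ are within $1-s/2+2\epsilon$ of $\mathcal X_0$. By (12), $P(x^\pm)\le-s/2+5\epsilon$. Combining these estimates,
$$-Cs^2/r-Cr^2\ \le\ P(x^+)+P(x^-)-2P(\bar x)\ \le\ -s+10\epsilon ,$$
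where we may take $C\ge1$. The choice $s=r/(2C)$ gives $10\epsilon\ge r/(4C)-Cr^2$. Let $\epsilon\downarrow\operatorname{err}(V)$. ∎

On the same system, Theorem 1 gives error $O(\sigma_d)$. Nonlinear dependence on the spent energy is therefore necessary for the faster rate.

## 6 Conclusions

Under Assumption 1, energy-dependent SOS certificates enclose the finite-horizon reachable set with Hausdorff error $O((\log d/d)^2)$. The exponent 2 is the best one valid for this class, while the standard dissipation inequality admits no exponent above 1.

The result is asymptotic. We have not estimated the constants, which depend on the dimension and the horizon. The constructed polynomials take very large values inside the reachable set, so numerical conditioning needs separate study. It remains open whether the logarithm can be removed, and what the best rate is for lower-dimensional initial sets and for dynamic IQCs.
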